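# A Short Proof of the 2-Approximation for Multi-Item Lot-Sizing with Uniform Hard Capacities via Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi, Lodi and Sviridenko proved that the *capacitated multi-item lot-sizing problem*, with a joint fixed cost per order, uniform hard capacities and monotone holding costs, has a deterministic 2-approximation algorithm. Their proof uses exponentially many flow-cover inequalities, a separation algorithm for them, and a case analysis of residual capacities.

We prove the same theorem without these ingredients. For every time interval and every integer $k$, either the interval contains more than $k$ orders, or it starts with enough inventory to manage with $k$. These disjunctions have a linear relaxation of polynomial size. A fractional solution gives weight at least $1/2$ to one side of each disjunction, so doubling the solution satisfies that side, as in the vertex cover problem. Two standard rounding steps finish the proof at no further cost. We also recover the original guarantee relative to the flow-cover LP, and the extension to uniform soft capacities.

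# 1 Introduction

Hard capacities obstruct the simplest way of rounding a linear program (LP), which is to scale up its solution: an order that is already fully open cannot be opened twice. For the problem studied here, the natural LP has an unbounded integrality gap. The usual remedy is to add an exponential family of valid inequalities. One must then show how to optimize over the family, and how it interacts with the rounding.

Levi, Lodi and Sviridenko [11] carried out this plan with flow-cover inequalities. They obtained a *2-approximation algorithm*, meaning a polynomial-time algorithm whose solution costs at most twice the optimum. In this paper we give a simpler proof of their theorem, using a relaxation for which the effect of scaling can be read directly from the constraints.

**The model.** The input has $N$ items and periods $1,\dots,T$. A *demand point* $j$ is an item–period pair with positive demand. We write $d_j$ for its demand and $t_j$ for its period. The demand must be ordered by period $t_j$, and it may be split fractionally among orders. Each period $s$ admits one order, which costs $K_s\ge 0$ and holds up to $C>0$ units of any mix of items. A unit of $j$ ordered in period $s\le t_j$ incurs a holding cost $h_{js}$, where
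$$h_{j1}\ge h_{j2}\ge\dots\ge h_{j,t_j}\ge 0 .$$
We seek to minimize the sum of the ordering and holding costs, and denote the minimum by $V_{OPT}$. This is the model of [11]. The data are rational. We assume that the instance is feasible, which can be tested by opening all orders and solving a transportation problem.

**Literature review.** The problem is strongly NP-hard [11]. Exact algorithms under further assumptions on the costs or demands were given by Anily, Tzur and Wolsey [1], Even et al. [7], and Paul and Williamson [14]. The only proof of the factor 2 for the full model that we know of is the one in [11]. The closest later work is Li's 10-approximation for non-uniform capacities [13]. Li replaces the greedy assignment procedure of [11] by a matching argument over intervals, but also relies on an exponential family of inequalities and the Ellipsoid method.

Our relaxation is a form of Balas's disjunctive programming [2]. Bienstock and McClosky [3] used disjunctions to obtain small, provably strong relaxations of knapsack and fixed-charge sets. Chandrasekaran and Kalathur [5] recently applied Balas's formulation to a two-way choice at each vertex of an edge cover problem. For capacitated $k$-median, Dai and Li [6] derive valid inequalities by asking whether the number of open facilities in a cluster exceeds a given integer. Rounding at the threshold $1/2$ is classical for vertex cover [9] and for capacitated covering [4].

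**Our results and techniques.** We prove that the model above has a deterministic 2-approximation algorithm (Theorem 3.4), which is Theorem 4.6 of [11]. The proof uses two outside facts: the polynomial solvability of explicitly given LPs [10], and the supply–demand form of Hall's theorem [8].

Our contribution is the relaxation (7)–(8) and its analysis in Lemma 3.1, which consists of dividing each constraint by its weight. These replace the following parts of [11]:

- the derivation of the flow-cover inequalities by mixed-integer rounding;
- the separation algorithm and its correctness proof (Theorem 3.1 there), together with the Ellipsoid method;
- the count of scaled orders (Lemma 4.2 there);
- the case analysis of cover numbers and residual capacities (in Lemma 4.3 there).

The rounding steps themselves are known, and we include their short proofs. The doubled quantities are the scaled orders and flow-requirements of [11], with the latter written cumulatively. The random shift is from [11, 12]. Lemma 3.3 is essentially Li's matching lemma [13, Lemma 3.1].

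Section 2 presents the relaxation. Sections 3.1–3.3 round it and prove the theorem. Section 3.4, on which the theorem does not depend, recovers the bound of [11] relative to the flow-cover LP and treats soft capacities.

# 2 A Disjunction-Based LP Relaxation

Let $y_s\in\{0,1\}$ indicate an order in period $s$. Let $x_{js}\ge 0$ be the fraction of $d_j$ ordered in period $s$, with $x_{js}=0$ for $s>t_j$. The problem is

$$\min\ \sum_s K_sy_s+\sum_j\sum_{s\le t_j}d_jh_{js}x_{js} \tag{1}$$

subject to

$$\sum_s x_{js}=1\quad\text{for all } j, \tag{2}$$

$$\sum_j d_jx_{js}\le Cy_s\quad\text{for all } s. \tag{3}$$

We work with the cumulative fractions $u_{js}=x_{j1}+\dots+x_{js}$. Call a vector $u$ a *profile* if
$$0=u_{j0}\le u_{j1}\le\dots\le u_{j,t_j}=1\quad\text{for all } j.$$
Put $h_{j,t_j+1}=0$. The objective (1) equals $K(y)+H(u)$, where $K(y)=\sum_sK_sy_s$ and

$$H(u)=\sum_j d_j\sum_{s=1}^{t_j}h_{js}\,(u_{js}-u_{j,s-1})=\sum_j d_j\sum_{s=1}^{t_j}(h_{js}-h_{j,s+1})\,u_{js}. \tag{4}$$

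Thus $K$ and $H$ are linear functions with nonnegative coefficients.

## 2.1 The disjunctions

Throughout, $I=[a,b]$ denotes an interval of periods. Let $J_I=\{j: t_j\in I\}$, $D_I=\sum_{j\in J_I}d_j$ and $y(I)=\sum_{s\in I}y_s$. Demand due in $I$ is ordered either in $I$ or before period $a$. Hence every feasible solution satisfies

$$C\,y(I)+\sum_{j\in J_I}d_ju_{j,a-1}\ \ge\ D_I. \tag{5}$$

Since $y(I)$ is an integer, it follows that for every integer $k$,

$$y(I)\ge k+1\qquad\text{or}\qquad\sum_{j\in J_I}d_ju_{j,a-1}\ge D_I-kC. \tag{6}$$

## 2.2 An LP

For each interval $I$ and each $k=0,\dots,|I|$, introduce a variable $\theta_{Ik}\in[0,1]$. It is the weight of the first alternative in (6), and $1-\theta_{Ik}$ is the weight of the second. The relaxation minimizes $K(y)+H(u)$ over $y\in[0,1]^T$, profiles $u$ and weights $\theta$, subject to the following two constraints for each pair $(I,k)$:

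$$\sum_{s\in I}\min\{y_s,\ \theta_{Ik}\}\ \ge\ (k+1)\,\theta_{Ik}, \tag{7}$$

$$\sum_{j\in J_I}d_j\min\{u_{j,a-1},\ 1-\theta_{Ik}\}\ \ge\ (D_I-kC)(1-\theta_{Ik}). \tag{8}$$

Let $V_{LP}$ denote its optimal value.

**Lemma 2.1** *The relaxation can be solved in polynomial time, and $V_{LP}\le V_{OPT}$.*

**Proof:** Replace each minimum by a new variable that is bounded above by both of its arguments. This gives an equivalent LP with $O(NT^4)$ variables and constraints.

Given a feasible lot-sizing solution, set $\theta_{Ik}=1$ if $y(I)\ge k+1$, and $\theta_{Ik}=0$ otherwise. Then one of (7) and (8) reads $0\ge0$, and the other is an alternative of (6) that holds. ∎

# 3 The Doubling Algorithm

Let $(y,u,\theta)$ be any feasible solution of the relaxation. We round it in three phases, of which only the first increases the cost.

## 3.1 Phase I: Doubling

Define
$$\bar y_s=\min\{2y_s,1\},\qquad \bar u_{js}=\min\{2u_{js},1\}.$$
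Then $\bar u$ is a profile. Since $K$ and $H$ have nonnegative coefficients, $K(\bar y)\le2K(y)$ and $H(\bar u)\le2H(u)$. The next lemma says that the doubled solution satisfies (5) even when the number of orders is rounded down.

**Lemma 3.1** *For every interval $I=[a,b]$,*

$$C\,\lfloor\bar y(I)\rfloor+\sum_{j\in J_I}d_j\bar u_{j,a-1}\ \ge\ D_I. \tag{9}$$

**Proof:** For $z\ge0$ and $\tau\ge1/2$ we have $\min\{z,\tau\}/\tau\le\min\{2z,1\}$. Take $k=\lfloor\bar y(I)\rfloor$. If $\theta_{Ik}\ge1/2$, then dividing (7) by $\theta_{Ik}$ gives $\bar y(I)\ge k+1$, which is false. So $1-\theta_{Ik}>1/2$, and dividing (8) by $1-\theta_{Ik}$ gives (9). ∎

## 3.2 Phase II: Placing the Orders

**Lemma 3.2** *One can find, in deterministic polynomial time, a vector $\tilde y\in\{0,1\}^T$ such that $K(\tilde y)\le K(\bar y)$ and $\tilde y(I)\ge\lfloor\bar y(I)\rfloor$ for every interval $I$.*

**Proof:** Let $Y_s=\bar y_1+\dots+\bar y_s$, with $Y_0=0$. For a shift $\alpha\in[0,1)$, set

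$$\tilde y_s=\lfloor Y_s+\alpha\rfloor-\lfloor Y_{s-1}+\alpha\rfloor. \tag{10}$$

This is $0$ or $1$ because $0\le\bar y_s\le1$. The sum over $I=[a,b]$ telescopes, so
$$\tilde y(I)=\lfloor Y_{a-1}+\alpha+\bar y(I)\rfloor-\lfloor Y_{a-1}+\alpha\rfloor\ \ge\ \lfloor\bar y(I)\rfloor .$$
If $\alpha$ is uniformly random, then $\lfloor Y_s+\alpha\rfloor$ has mean $Y_s$, so $K(\tilde y)$ has mean $K(\bar y)$. As $\alpha$ grows from $0$, the vector $\tilde y$ changes only when some $Y_s+\alpha$ reaches an integer. The shifts $\alpha=\lceil Y_s\rceil-Y_s$, for $s=0,\dots,T$, therefore produce all outcomes. We take the cheapest. ∎

By Lemmas 3.1 and 3.2, the pair $(\tilde y,\bar u)$ satisfies (5) for every interval.

## 3.3 Phase III: Assigning the Demands

We use the supply–demand theorem [8], which is the following statement. Consider a finite bipartite graph with nonnegative demands on one side, nonnegative supplies on the other, and uncapacitated edges. All demands can be met if and only if the total demand of every set of demand nodes is at most the total supply of its neighbors.

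**Lemma 3.3** *Suppose that $\tilde y\ge0$ and a profile $\bar u$ satisfy (5) for every interval. Then all demands can be served on time, using at most $C\tilde y_s$ units in each period $s$, with holding cost at most $H(\bar u)$.*

**Proof:** Cut each demand point $j$ into *pieces* $(j,s)$, for $s=1,\dots,t_j$. Piece $(j,s)$ has size $d_j(\bar u_{js}-\bar u_{j,s-1})$ and may be served from any period of its *window* $[s,t_j]$. Period $s$ has supply $C\tilde y_s$.

The pieces whose windows lie inside an interval $I=[a,b]$ have total size $\sum_{j\in J_I}d_j(1-\bar u_{j,a-1})$. By (5), this is at most the supply of $I$. Now take any set of pieces. The union of their windows splits into disjoint maximal intervals, and each window lies inside one of them. Summing over these intervals gives the supply–demand condition, so every piece can be served within its window.

By monotonicity, each unit of piece $(j,s)$ then incurs holding cost at most $h_{js}$. The first expression in (4) bounds the total by $H(\bar u)$. ∎

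**Theorem 3.4** *The multi-item lot-sizing problem with uniform hard capacities and monotone holding costs, as defined in Section 1, has a deterministic polynomial-time algorithm whose solution costs at most $2V_{LP}\le2V_{OPT}$.*

**Proof:** Compute an optimal $(y,u,\theta)$ by Lemma 2.1, double it, and place the orders $\tilde y$ of Lemma 3.2. Assign the demands by solving the transportation problem (1)–(3) with these orders fixed. By Lemmas 3.1–3.3 this problem is feasible, and the total cost is at most
$$K(\tilde y)+H(\bar u)\ \le\ K(\bar y)+H(\bar u)\ \le\ 2K(y)+2H(u)\ =\ 2V_{LP}.\qquad ∎$$

## 3.4 The Flow-Cover LP and Soft Capacities

The analysis in [11] also bounds the cost by twice the value of the *flow-cover LP*. We now show that our algorithm has this guarantee too.

Write $x_j(I)=\sum_{s\in I}x_{js}$. For a nonempty set $A$ of demand points, let $D(A)=\sum_{j\in A}d_j$, $\ell_A=\lceil D(A)/C\rceil$ and $R_A=D(A)-(\ell_A-1)C$. The flow-cover LP consists of (1)–(3), the bounds $0\le x_{js}\le y_s\le1$, and the inequalities

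$$\sum_{j\in A}d_jx_j(I)\ \le\ D(A)-R_A\bigl(\ell_A-y(I)\bigr) \tag{11}$$

for all $A$ and all intervals $I$ with $|I|\ge\ell_A$. Let $V_{FC}$ be its optimal value.

**Theorem 3.5** *If $(x,y)$ is feasible for the flow-cover LP and $u$ is the profile of $x$, then there are weights $\theta$ for which (7) and (8) hold. Hence $V_{LP}\le V_{FC}$, and the solution of Theorem 3.4 costs at most $2V_{FC}$.*

**Proof:** Fix $I$ and $k$, and let $\theta=\theta_{Ik}$ be the point of $[0,1]$ nearest to $y(I)-k$.

Constraint (7) is trivial if $\theta=0$. Otherwise $y(I)\ge k+\theta$. Let $m$ be the number of periods $s\in I$ with $y_s>\theta$. If $m\ge k+1$, these periods alone give (7). If $m\le k$, the other periods of $I$ contribute at least $k+\theta-m$, because each $y_s\le1$. The left side of (7) is then at least $(m+1)\theta+(k-m)\ge(k+1)\theta$.

Constraint (8) is trivial if $\theta=1$. Otherwise $y(I)\le k+\theta$. Let $A=\{j\in J_I: x_j(I)>\theta\}$ and $f=\sum_{j\in A}d_jx_j(I)$, with $D(A)=0$ if $A$ is empty. Since $u_{j,a-1}=1-x_j(I)$ for $j\in J_I$, Constraint (8) is equivalent to

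$$f\ \le\ \theta D(A)+(1-\theta)kC. \tag{12}$$

If $D(A)\le kC$, this follows from $f\le D(A)$. If $D(A)\ge(k+1)C$ or $\theta=0$, it follows from $f\le Cy(I)\le(k+\theta)C$. In the remaining case $\ell_A=k+1$, $R_A=D(A)-kC$ and $y(I)=k+\theta>k$. In particular $|I|\ge\ell_A$, and (12) is exactly (11). ∎

The three phases apply to any feasible $(y,u,\theta)$, so we may also start from an optimal solution of the flow-cover LP. With a uniformly random $\alpha$ in (10), this is the Random-Shift algorithm of [11]. The proofs above bound its expected cost by $2V_{FC}$, which is the bound behind Theorem 4.5 of [11].

Finally, it is noted in [11] that the factor 2 extends to *soft* capacities, where $y_s$ may be any nonnegative integer. This case needs no weights.

**Theorem 3.6** *The same problem with uniform soft capacities has a deterministic 2-approximation algorithm.*

**Proof:** Minimize $K(y)+H(u)$ over $y\ge0$ and profiles $u$, subject to (5) for all intervals and to $u_{j,a-1}+y([a,t_j])\ge1$ for all $j$ and $1\le a\le t_j$. The last constraint is valid, because without an order in $[a,t_j]$ all of $d_j$ is ordered before $a$.

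Put $\bar y=2y$ and define $\bar u$ as before. If $y(I)\ge1/2$, then $\lfloor\bar y(I)\rfloor\ge y(I)$, and (9) follows from (5) and $\bar u\ge u$. If $y(I)<1/2$, then $\bar u_{j,a-1}=1$ for all $j\in J_I$, and (9) holds again. Phases II and III apply unchanged, with (10) now producing nonnegative integers. ∎

# 4 Conclusions

In this proof the factor 2 is the number of alternatives in (6). Both alternatives are covering constraints on variables with nonnegative costs, so doubling and truncating at 1 enforces whichever has the larger weight. The interval structure then allows the rest of the rounding to be done without loss.

The relaxation has polynomial size but is large, and we make no claim that it is faster in practice than a cutting-plane method. Uniformity of the capacities is used to describe the capacity of an interval by a single count. It would be interesting to know whether a similarly short argument gives a constant factor for non-uniform capacities.
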